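# Pointwise convergence of the "joint+marginal" hierarchy: three parameters, but not four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint+marginal hierarchy approximates the optimal value function $J$ of a parametric polynomial program from below by polynomials $q_i$, which converge to $J$ in $L_1$. We ask whether $q_i(y)$ converges to $J(y)$ at a *prescribed* parameter $y$. For $0$–$1$ programs whose cost depends polynomially on a parameter in the unit ball of $\mathbb R^p$, under a generic transversality condition, the answer depends on $p$. If $p\le3$, the whole sequence converges locally uniformly inside the ball, at a polynomial rate. For $p\le2$ the rate is $i^{-1+\varepsilon}$, which is essentially the best possible. If $p\ge4$, convergence can fail with a single boolean variable, at a point near which $J$ is constant.

## 1. Introduction

Consider a polynomial optimization problem depending on a parameter $y\in\mathbf Y\subset\mathbb R^p$, with optimal value $J(y)$. Given a probability measure $\varphi$ on $\mathbf Y$, Lasserre [4] maximizes $\int q\,d\varphi$ over the polynomials $q$ of degree at most $2i$ for which $q\le J$ has a sum-of-squares certificate of that degree. He proves that the solutions $q_i$ converge to $J$ in $L_1(\varphi)$, and that their running maximum converges almost uniformly.

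In use, $q_i$ is evaluated at a given parameter, or minimized in place of $J$ as in [5]. Neither mode of convergence controls these operations. Later quantitative work also concerns the integrated error. Zhu, Oster and Khoo [12] obtain the rate $O(\log i/i)$ for trigonometric data, and Schlosser, Tacchi and Lazarev [8] give a general method for proving rates in moment hierarchies.

Such bounds say little at a point, because a polynomial of degree $2i$ can have a spike of height one and integral $O(i^{-p})$. Even the $L_1$ rate $i^{-2}$ yields pointwise convergence only when $p=1$. The closest pointwise result we know is the error localization of Nakatsukasa and Townsend [6] for best $L_1$ approximants, in one variable and without positivity constraints.

### Contribution

We consider $0$–$1$ programs with parametric cost, which is the setting of the persistency problem discussed in [4], and take $\mathbf Y$ to be the unit ball. Ties between optimal solutions are assumed transversal, which holds generically.

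(a) For $p\le2$, the error on compact subsets of the open ball is $O(i^{-1+\varepsilon})$. When $J$ has a kink, no polynomial of the same degree does better than order $1/i$.

(b) For $p=3$, it is $O(i^{-\alpha_0})$ for an absolute constant $\alpha_0>0$. Both (a) and (b) hold at every order and at every interior parameter, including those where the optimal solution switches.

(c) For $p\ge4$, there is an example in which every optimal solution has error of order $i^{p-4}$ at the origin, for a positive proportion of the orders. For $p=3$, convergence can fail on the boundary.

The proofs of (a) and (b) use the optimality of $q_i$, and not only the size of its error. Composing a certificate with a slight contraction lowers its effective degree. This leaves room to cut it into pieces and reassemble it *at the same order*. For $p=3$ we add a reverse doubling inequality derived from complementary slackness.

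Several ingredients are borrowed. Lemma 3.2 is a local form of the polynomial kernel method [3, 9]. The contraction and reverse doubling arguments are modelled on domain variations and hole filling in elliptic regularity [11]. The examples use the classical link between one-sided approximation and quadrature [1], and their mechanism is the focusing known in Fourier analysis as the Pinsky phenomenon [7].

We do not treat continuous decision variables or parameter-dependent constraints. We make no claim about the running maximum when $p\ge4$.

## 2. The hierarchy and its pointwise behavior

### The parametric optimization problem

Let $\mathbf Y$ be the closed unit ball of $\mathbb R^p$, and let $\varphi$ be a probability measure with a positive Lipschitz density on $\mathbf Y$. Let $h_1,\dots,h_m\in\mathbb R[x]$ include $\pm(x_k^2-x_k)$ for $k=1,\dots,n$, and suppose that
$$\mathbf X:=\{x: h_j(x)\ge0,\ j=1,\dots,m\}\subset\{0,1\}^n$$
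is nonempty. For $f\in\mathbb R[x,y]$ put
$$f_a:=f(a,\cdot),\qquad J(y):=\min_{a\in\mathbf X}f_a(y).$$
Let $\mathbf X_y^*$ be the set of minimizers, and let $\mathcal D_y$ be the linear span of the polynomials $f_a-f_b$ with $a,b\in\mathbf X^*_y$.

**Assumption 2.1.** For every $y\in\mathbf Y$ and every nonzero $g\in\mathcal D_y$, the gradient $\nabla g(y)$ is nonzero. If $|y|=1$, it is not a multiple of $y$.

This assumption is generic. Write $f=\sum_\alpha c_\alpha(y)x^\alpha$. A given set of solutions is tied exactly when $c(y)$ lies in a certain linear subspace. By Sard's theorem, for almost every constant vector $t$, the map $c+t$ and its restriction to $\partial\mathbf Y$ are transversal to these finitely many subspaces. The assumption then holds for the coefficients $c+t$.

### 2.1. The dual semidefinite relaxations

Put $h_0:=1$ and $h_{m+1}:=1-|y|^2$. Let $Q_i$ be the cone of polynomials $\sum_{j=0}^{m+1}\sigma_jh_j$, where each $\sigma_j$ is a sum of squares in $(x,y)$ and $\deg\sigma_jh_j\le2i$. The dual relaxation of [4] is
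$$\rho_i:=\sup\Big\{\int q\,d\varphi\ :\ q\in\mathbb R[y]_{2i},\ f-q\in Q_i\Big\}.\tag{2.1}$$
Every feasible $q$ satisfies $q\le J$ on $\mathbf Y$.

**Theorem 2.2.** *Let Assumption 2.1 hold, and let $q_i$ be feasible for (2.1) with $\int q_i\,d\varphi\ge\rho_i-i^{-4}$. Let $\mathbf C$ be a compact subset of the open unit ball.*

*(a) For every $p$ and every $\varepsilon>0$,*
$$\sup_{\mathbf C}\,(J-q_i)=O\big(i^{\varepsilon}(i^{-1}+i^{p-3})\big).$$

*(b) There is an absolute constant $\alpha_0>0$ such that, for $p=3$,*
$$\sup_{\mathbf C}\,(J-q_i)=O(i^{-\alpha_0}).$$

*In particular, if $p\le3$ then $q_i\to J$ locally uniformly in the open ball.*

Part (a) is proved in Section 3, and part (b) in the Appendix. The next result, proved in Section 4, shows that both $p\le3$ and the restriction to the open ball are needed.

**Theorem 2.3.** *Let $\varphi$ be uniform, and let $\mathbf X=\{0,1\}$ be described by $\pm(x^2-x)\ge0$. In each case below, Assumption 2.1 holds and $J=0$ near $y^*$. Moreover, for $i$ in a set of positive density, (2.1) has optimal solutions, and all of them satisfy the stated estimate.*

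*(a) If $p\ge4$, $f=x(\tfrac23-2|y|^2)$ and $y^*=0$, then $J(y^*)-q_i(y^*)\asymp i^{p-4}$.*

*(b) If $p\ge3$, $f=x(y_1-\tfrac13)$ and $y^*=(1,0,\dots,0)$, then $J(y^*)-q_i(y^*)\asymp i^{p-3}$.*

**Remark 2.4.** Suppose that $J$ has a kink in the interior of $\mathbf C$. Restricting to a line and using Bernstein's lower bound for approximating $|t|$ gives $\sup_{\mathbf C}|J-q|\ge c/i$ for every $q$ of degree at most $2i$. So for $p\le2$, Theorem 2.2(a) is optimal up to the factor $i^\varepsilon$.

Some accuracy requirement on $q_i$ is also necessary. Subtracting a square of height one and integral $O(i^{-p})$ preserves feasibility and destroys pointwise convergence.

## 3. A related problem on the sphere

### 3.1. Notation and preliminaries

Let $S\subset\mathbb R^{p+1}$ be the unit sphere, with points $\omega=(y,\omega_{p+1})$, surface measure $\sigma$, distance $d$ and balls $B(\omega,r)$. Functions of $y$ are viewed as functions on $S$. We lift $\mathbf C$ to the upper hemisphere, and $\varphi$ symmetrically to both hemispheres. Then $d\varphi/d\sigma$ is $|\omega_{p+1}|$ times a positive Lipschitz function.

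Let $\mathcal P_l$ denote the polynomials of degree at most $l$ on $S$, and let $\iota=\sqrt{-1}$. Fix a small $\varepsilon>0$, take $i$ large, and put
$$M:=i^\varepsilon,\qquad E:=J-q_i\ge0 .$$
Constants $c,C$ may depend on the data, on $\mathbf C$ and on $\varepsilon$.

A quantity is *moderate* if it is $O(i^N)$ for some $N$. It is *negligible*, written $O(i^{-\infty})$, if it is $O(i^{-N})$ for all $N$. For functions, these terms refer to the sup norm. An *$r$-bump* is a smooth function $\chi$ supported in a ball of radius $r$, with $|\nabla^l\chi|\le C_lr^{-l}$ for all $l\ge0$.

We use three standard facts; see [2] for the first two.

**(P1)** (Jackson) An $r$-bump is negligibly close to $\mathcal P_{M/(16r)}$.

**(P2)** (Nikolskii) $\|u\|_\infty\le Cl^p\|u\|_{L_1(\sigma)}$ for $u\in\mathcal P_l$.

**(P3)** (Bernstein–Walsh) Write the points of the complex quadric $z\cdot z=1$ as $z=\omega\cosh\tau+\iota\eta\sinh\tau$, with $\omega,\eta$ orthonormal and $\tau\ge0$. Then $|u(z)|\le e^{l\tau}\|u\|_\infty$ for $u\in\mathcal P_l$. Conversely, if $F$ is holomorphic on the tube $\{\tau\le\tau_0\}$, with $\tau_0\le1$, then
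$$\operatorname{dist}(F,\mathcal P_l)\le C(l/\tau_0)^{p+1}e^{-l\tau_0}\sup_{\tau\le\tau_0}|F|.$$

The first claim of (P3) follows by restricting to great circles. For the second, average $F(\omega\cos\theta+\eta\sin\theta)$ over $\eta$. The result is even in $\theta$ and holomorphic for $|\operatorname{Im}\theta|\le\tau_0$. It is therefore within $C\tau_0^{-1}e^{-j\tau_0}\sup|F|$ of a polynomial in $\cos\theta$ of degree less than $j$. The $j$-th harmonic component of $F$ at $\omega$ is at most $Cj^{p-1}$ times this bound, and we sum over $j>l$.

### 3.2. Duality

**Lemma 3.1.** *There are a constant $k$, signed measures $L_a$ on $S$ of moderate total variation, and real vectors $U_a$ with entries in $\mathcal P_i$, indexed by $a\in\mathbf X$, such that:*

*(a) $\sum_aL_a=\varphi$ and $\sum_aL_a(f_a)=\rho_i$.*

*(b) $|U_a|^2=f_a-q_i\le Ci^{2p}$.*

*(c) For every vector $v$ with entries in $\mathcal P_{i-2k}$,*
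$$L_a(|v|^2)\ge0,\qquad |L_a(v\cdot U_a)|\le i^{-2}\|v\|_{L_2(\varphi)}.$$

*Proof.* For each variable $z$ among $x,y$ we have $1-z^2\in Q_1$. By induction, $1-\mu^2\in Q_i$ for all monomials $\mu$ of degree at most $i$. Hence $1\pm\mu\mu'\in Q_i$ for any two such monomials, so $1$ is interior to $Q_i$ in $\mathbb R[x,y]_{2i}$. Conic duality gives a functional $L$ on this space that is nonnegative on $Q_i$, agrees with $\varphi$ on $\mathbb R[y]_{2i}$, and satisfies $L(f)=\rho_i$.

The functional $L$ vanishes on the multiples of each $x_j^2-x_j$ of degree at most $2i$. So $L(F)$ depends only on the restriction of $F$ to $\{0,1\}^n\times\mathbb R^p$.

Let $k:=n+\max_j\deg h_j$, and let $\delta_a$ be the multilinear indicator of $a\in\{0,1\}^n$. Put $L_a(q):=L(\delta_aq)$ for $\deg q\le2(i-k)$. Within this degree, $L_a$ is nonnegative on squares and on $h_{m+1}$ times squares. If $h_j(a)<0$ for some $j\le m$, then $L_a$ is also nonpositive on squares, so $L_a=0$.

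Extend $L_a$ to $\mathcal P_{2(i-k)}$ by letting it vanish on polynomials odd in $\omega_{p+1}$. Since $\omega_{p+1}^2=h_{m+1}$,
$$0\le L_a(v^2)\le\int v^2d\varphi\qquad(v\in\mathcal P_{i-k}).$$

By Cauchy–Schwarz and the identity $T_{j+l}=2T_jT_l-T_{|j-l|}$, the Chebyshev polynomials $\omega\mapsto T_l(\theta\cdot\omega)$ satisfy $|L_a(T_l)|\le3$ for $l\le2(i-k)$. The reproducing kernel of $\mathcal P_{2(i-k)}$ is a combination of these with coefficients $O(i^p)$. Thus $|L_a(q)|\le Ci^{p+1}\|q\|_\infty$. Extend all but one of the $L_a$ to measures by Hahn–Banach, and define the last one by $\sum_aL_a=\varphi$. This gives (a) and the first half of (c).

Write $f-q_i=\sum_{j,l}h_ju_{jl}^2$. Let $U_a$ have the entries $\sqrt{h_j(a)}\,u_{jl}(a,y)$ for $j\le m$, and $\omega_{p+1}u_{m+1,l}(a,y)$. Then $|U_a|^2=f_a-q_i$. The norms $\|q_i\|_{L_1(\varphi)}$ are bounded, so Markov's inequality on $\mathbf Y$ gives $\|q_i\|_\infty\le Ci^{2p}$. This proves (b).

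Finally, write $v_{jl}=v'_{jl}(y)+\omega_{p+1}v''_{jl}(y)$. For $j\le m$ put $w_{jl}:=v'_{jl}/\sqrt{h_j(a)}$, or $0$ if $h_j(a)=0$. Put $w_{m+1,l}:=v''_{m+1,l}$. Then
$$L_a(v\cdot U_a)=\sum_{j,l}L(h_ju_{jl}\,\delta_aw_{jl}).$$
By Cauchy–Schwarz, its squared modulus is at most $L(f-q_i)L_a(|v|^2)\le i^{-4}\int|v|^2d\varphi$. $\square$

Since the total variations are moderate, (c) remains true up to negligible errors for any moderate $v$ that is negligibly close to $\mathcal P_{i-2k}$. We use this throughout. Define
$$\nu:=\sum_a(f_a-q_i)L_a,\qquad\text{so that}\qquad\nu(1)=\rho_i-\int q_i\,d\varphi\le i^{-4}.\tag{3.1}$$

### 3.3. Two local inequalities

The first inequality says that $\nu$ controls the error locally.

**Lemma 3.2.** *Let $\chi$ be an $r$-bump supported in $B(\omega_0,r)$, where $M^2/i\le r\le4$. Then*
$$\int\chi^2E\,d\varphi\le\nu(\chi^2)+Cr^{p-1}i^{-2},\tag{3.2}$$
$$\sum_a(f_a-J)(\omega_0)\,L_a(\chi^2)\le\nu(\chi^2)+Cr^{p+1}.\tag{3.3}$$
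*In particular, taking $\chi=1$ gives $\int E\,d\varphi\le Ci^{-2}$.*

*Proof.* Let $K_\theta(\omega)$ be proportional to $(\sin(ld/2)/\sin(d/2))^{4p}$, where $d=d(\theta,\omega)$ and $l=\lfloor i/2p\rfloor$, and normalize it to have $\sigma$-integral one. It is the square of an element of $\mathcal P_{i/2}$, and $\int d^2K_\theta\,d\sigma\le Ci^{-2}$. Let $\mathcal K$ be the associated averaging operator.

The functions $n_a(\theta):=L_a(\chi^2K_\theta)$ are nonnegative up to negligible errors, and their sum is $\int\chi^2K_\theta\,d\varphi$. Expanding the definitions gives
$$\nu(\chi^2)=\int\chi^2E\,d\varphi+\sum_a\int(f_a-J)n_a\,d\sigma+\sum_aL_a\big(\chi^2(f_a-\mathcal Kf_a)\big)-\int\chi^2(J-\mathcal KJ)\,d\varphi .$$

By the Funk–Hecke formula, $i^2(f_a-\mathcal Kf_a)$ is a bounded polynomial of fixed degree. So $\chi^2\big(C+i^2(f_a-\mathcal Kf_a)\big)$ is the square of an $r$-bump, and the third term is at least $-Cr^pi^{-2}$.

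Next, $\mathcal KJ\le\min_a\mathcal Kf_a\le J+Ci^{-2}$. Let $\psi\ge0$ be $1/r$-Lipschitz, equal to $1$ on $B(\omega_0,r)$ and zero outside $B(\omega_0,2r)$. Since $J$ is Lipschitz,
$$\int\psi\,(J-\mathcal KJ)\,d\sigma=\frac12\iint K_\theta(\omega)\,(\psi(\omega)-\psi(\theta))(J(\omega)-J(\theta))\,d\sigma\,d\sigma\le Cr^{p-1}i^{-2}.$$
As $J-\mathcal KJ+Ci^{-2}\ge0$, it follows that $\int\chi^2(J-\mathcal KJ)\,d\varphi\le Cr^{p-1}i^{-2}$.

Dropping the second term of the identity now gives (3.2). For (3.3), drop the first term, and replace $f_a-J$ by its value at $\omega_0$ in the second. The replacement costs at most $C(r+1/i)r^p$, and $\int n_a\,d\sigma=L_a(\chi^2)$. $\square$

The second inequality says that $\nu$ is almost nonnegative. It rests on the fact that a local contraction lowers the degree.

**Lemma 3.3.** *Let $V$ be a real polynomial vector field with $V(\omega)\cdot\omega\equiv0$ and flow $\Phi_s$. Let $o\in S$ and $0<r_0<1$, and suppose that $\eta\cdot DV(\omega)\eta\le-\frac12$ for all $\omega\in B(o,3r_0)$ and all unit vectors $\eta\perp\omega$.*

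*If $U\in\mathcal P_i$ is moderate and $M/i\le s\le1/M$, then on $B(o,r_0)$ the function $U\circ\Phi_s$ is negligibly close to a moderate element of $\mathcal P_{(1-s/8)i}$. This holds uniformly for $V$ of bounded degree and coefficients.*

*Proof.* In the coordinates of (P3), $|\operatorname{Im}z|=\sinh\tau$. So along the complex flow,
$$\dot\tau=\tanh\tau\,\big(\eta\cdot DV(\omega)\eta+O(\tau)\big).$$
Fix a small $\tau_0$, and let $\tau(z)\le\tau_0$. Then $\tau(\Phi_sz)\le(1-s/4)\tau_0$ if $\omega\in B(o,2r_0)$, and $\tau(\Phi_sz)\le(1+Cs)\tau_0$ in all cases.

Let $l:=\lfloor si/16\rfloor$. The Bernstein polynomial of a step function provides a polynomial $b$ of degree $l$ with $0\le b\le1$ on $[-1,1]$, $b\ge1-e^{-cl}$ on $[\cos r_0,1]$, and $b\le e^{-cl}$ on $[-1,\cos2r_0]$. On the tube, $|b(z\cdot o)|\le e^{l\tau_0}$. If $\omega\notin B(o,2r_0)$, the Bernstein–Walsh inequality for the last interval improves this to $e^{-(c-C\sqrt{\tau_0})l}$.

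For $\tau_0$ small enough, $F(z):=b(z\cdot o)\,U(\Phi_sz)$ therefore satisfies
$$|F|\le\|U\|_\infty\, e^{(1-3s/16)i\tau_0}$$
on the whole tube. By (P3), its distance to $\mathcal P_{(1-s/8)i}$ is a moderate multiple of $e^{-si\tau_0/16}$. This is negligible because $si\ge M$. On $S$ the function $F$ is moderate, and on $B(o,r_0)$ it is negligibly close to $U\circ\Phi_s$. $\square$

**Lemma 3.4.** *Every $o\in S$ has a radius $r_o\in(0,1)$ with the following property. Let $\chi$ be an $r$-bump supported in $B(\omega_0,r)\subset B(o,r_o)$, with $r\ge M^2/i$. If $o_{p+1}=0$, suppose also that $\omega_0=o$. Then*
$$\nu(\chi^2)\ge-\frac{CM}{ir}\int_{B(\omega_0,2r)}E\,d\varphi-O(i^{-\infty}).$$

*Proof.* Write $B:=B(\omega_0,r)$, $2B:=B(\omega_0,2r)$ and $o=(y,o_{p+1})$.

*Coordinates.* By Assumption 2.1, a basis of $\mathcal D_y$ can be completed by affine functions to $G=(g_1,\dots,g_p)$ such that $G(o)=0$ and the matrix $\mathbf A(\omega)$ with rows $\nabla g_1,\dots,\nabla g_p,\omega$ is invertible at $o$. If $o_{p+1}=0$, we include $\omega_{p+1}$ among the $g_j$. Otherwise we take $r_o$ so small that $B(o,3r_o)$ misses the equator.

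Let $\ell$ be a common Lipschitz constant of the $f_a$. Choose $b$ optimal at $\omega_0$, and put
$$A:=\{a: f_a(\omega_0)\le J(\omega_0)+(4\ell+1)r\}.$$
For $a\notin A$ we have $f_a-f_b\ge r$ on $2B$.

If $r_o$ is small, then $A\subset\mathbf X^*_y$. So the differences $f_a-f_b$ with $a\in A$ are linear forms in $G$, and they are $O(r)$ at $\omega_0$. Let $\gamma$ be the orthogonal projection of $G(\omega_0)$ onto their common kernel. Only finitely many sets $A$ occur, so $|G-\gamma|\le Cr$ on $2B$. If $\omega_0=o$, then $\gamma=0$.

*A contraction that preserves the ties.* Put
$$V(\omega):=-\frac{\operatorname{adj}\mathbf A(\omega)}{\det\mathbf A(o)}\binom{G(\omega)-\gamma}{0}.$$
Then $V\cdot\omega\equiv0$. When $\gamma=0$, we have $DV(o)\eta=-\eta$ for $\eta\perp o$. Hence Lemma 3.3 applies with a fixed $r_0>r_o$, provided $r_o$ is small.

Let $s:=M/(ir)$ and $\Phi:=\Phi_s$. The derivative of $G-\gamma$ along $V$ is a scalar polynomial times $G-\gamma$. Thus $(G-\gamma)\circ\Phi=\lambda\,(G-\gamma)$ for a scalar function $\lambda=1+O(s)$ with bounded derivatives of all orders. In particular,
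$$(f_a-f_b)\circ\Phi=\lambda\,(f_a-f_b)\qquad(a\in A).$$
Moreover $\Phi$ moves the points of $B$ by $O(sr)$, so $\Phi(B)\subset2B$.

*A competitor.* Put $\tilde q:=f_b-\lambda^{-1}(f_b-q_i)\circ\Phi$. Then
$$f_a-\tilde q=\begin{cases}\lambda^{-1}|U_a\circ\Phi|^2,&a\in A,\\[2pt] \lambda^{-1}|U_b\circ\Phi|^2+(f_a-f_b),&a\notin A.\end{cases}$$
The function $\chi\lambda^{-1/2}$ is an $r$-bump, and so is $\chi\sqrt{f_a-f_b}$ for $a\notin A$. By (P1) and Lemma 3.3, each $\chi^2(f_a-\tilde q)$ is negligibly close to a sum of squares of polynomials of degree at most $(1-s/16)i\le i-2k$. Lemma 3.1 gives
$$\nu(\chi^2)\ge\int\chi^2(\tilde q-q_i)\,d\varphi-O(i^{-\infty}).$$

Since $J=\min_{a\in A}f_a$ on $2B$, we have $J-\tilde q=\lambda^{-1}E\circ\Phi$ on $B$. So $\tilde q-q_i=E-\lambda^{-1}E\circ\Phi$ there.

On $B$, the Jacobian of $\Phi$ with respect to $\varphi$ is $1+O(s)$. In the equatorial case this uses $\omega_{p+1}\circ\Phi=\lambda\,\omega_{p+1}$. Also $\chi^2=\chi^2\circ\Phi+O(s)$ on $B$. Changing variables,
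$$\int\chi^2\lambda^{-1}\,E\circ\Phi\,d\varphi\le\int\chi^2E\,d\varphi+Cs\int_{2B}E\,d\varphi ,$$
which completes the proof. $\square$

### 3.4. The error on small balls

Fix $\omega_0\in\mathbf C$. Let $\beta$ be a smooth function equal to $0$ on $[0,1]$ and to $\pi/2$ on $[2,\infty)$. Put
$$\chi_r:=\cos\beta\big(d(\cdot,\omega_0)/r\big),\qquad\bar\chi_r:=\sin\beta\big(d(\cdot,\omega_0)/r\big),$$
$$\mathcal E(r):=\int_{B(\omega_0,r)}E\,d\varphi,\qquad\vartheta(r):=r^{p-1}i^{-2}+M^2i^{-3}.$$

**Proposition 3.5.** *There is $r_*>0$ such that $\mathcal E(r)\le C\vartheta(r)$ and $\nu(\chi_r^2)\le C\vartheta(r)$, uniformly for $\omega_0\in\mathbf C$ and $M^2/i\le r\le r_*$.*

*Proof.* By compactness, choose $r_*$ so that Lemma 3.4 applies uniformly to all balls centred in $\mathbf C$ of radius at most $4r_*$. Fix a finite smooth partition $\sum_o\psi_o^2=1$ subordinate to the balls $B(o,r_o)$. With $2^lr\in(r_*,2r_*]$,
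$$1-\chi_r^2=\sum_{j=0}^{l-1}(\chi_{2^{j+1}r}\,\bar\chi_{2^jr})^2+\sum_o(\bar\chi_{2^lr}\,\psi_o)^2 .$$
Apply Lemma 3.4 to each term. Using (3.1) and $\int E\,d\varphi\le Ci^{-2}$, we get
$$\nu(\chi_r^2)\le CMi^{-3}+C\sum_{j<l}\frac{M}{i\,2^jr}\,\mathcal E(2^{j+3}r).$$

Let $H$ be the supremum of $\mathcal E/\vartheta$ on $[M^2/i,8r_*]$. For $r\le\varrho\le r_*$ one has $\frac{M}{i\varrho}\vartheta(8\varrho)\le C\vartheta(r)/M$. Since $l=O(\log i)$,
$$\nu(\chi_r^2)\le C\big(1+HM^{-1}\log i\big)\vartheta(r).$$
By (3.2), the same bound holds for $\mathcal E(r)$. For $r\ge r_*$ we already know that $\mathcal E(r)\le C\vartheta(r)$. Hence $H\le C+o(1)H$, and $H$ is bounded. $\square$

*Proof of Theorem 2.2(a).* Take $r=M^2/i$. The function $\chi_r(\mathcal KJ-q_i)$ is negligibly close to $\mathcal P_{3i}$, and $|\mathcal KJ-J|\le C/i$. So (P2) gives
$$E(\omega_0)\le Ci^p\,\mathcal E(2M^2/i)+CM^{2p}/i.\tag{3.4}$$
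By Proposition 3.5, the right side is $O(M^{2p}i^{-1}+M^2i^{p-3})$. Since $\varepsilon$ was arbitrary, the claim follows. $\square$

## 4. Examples: proof of Theorem 2.3

We treat the two cases together, with the following notation.

| Case | variable $t$ | order $i$ | $(\beta,\beta')$ |
|---|---|---|---|
| (a) | $1-2\lVert y\rVert^2$ | $2l$ | $(p/2-1,\ 0)$ |
| (b) | $y_1$ | $l$ | $((p-1)/2,\ (p-1)/2)$ |

In both cases $t$ has density proportional to $(1-t)^\beta(1+t)^{\beta'}$ on $[-1,1]$, and $y^*$ corresponds to $t=1$. With $t_0=\frac13=\cos\theta_0$, we have $f=x(t-t_0)$ and $J=\min(0,t-t_0)$. Assumption 2.1 is immediate.

**Choice of nodes.** Let $P_l$ be the Jacobi polynomials for this weight, and put $\pi_b:=P_{l+1}+bP_l$ for $|b|\le\frac12$. The $l+1$ zeros of $\pi_b$ are simple and lie in $(-1,1)$ [10, Theorem 3.3.4]. They carry a quadrature rule that is exact in degree $2l$, and therefore has positive weights.

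Darboux's formula [10, Theorem 8.21.8] gives, uniformly in $b$,
$$\sqrt l\;\pi_b\Big(t_0+\frac{\xi\sin\theta_0}{l}\Big)=c\,|1+be^{-\iota\theta_0}|\cos(\xi-\psi)+o(1),\qquad\psi:=l\theta_0+\gamma+\arg(1+be^{-\iota\theta_0}),$$
with constants $c>0$ and $\gamma$. By the Bernstein–Walsh inequality and Vitali's theorem, this holds locally uniformly for complex $\xi$.

The argument of $1+be^{-\iota\theta_0}$ lies in $[-\pi/6,\pi/6]$, and has opposite signs at $b=\pm\frac12$. Since $\theta_0/\pi$ is irrational, for a positive density of integers $l$ the number $l\theta_0+\gamma$ is within a prescribed small distance of $\pi\mathbb Z$. We keep only these $l$. Reduced modulo $\pi$, the phase $\psi$ then stays in $[-\pi/3,\pi/3]$. At $b=\pm\frac12$ it takes values of opposite signs, bounded away from zero.

Consider the real number
$$I(b):=\int_{\mathbb R}\frac{\iota\xi\;\pi_b(t_0)^2}{\pi_b(t_0+\iota\xi\sin\theta_0/l)^2}\,d\xi .$$
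All zeros of $\pi_b$ are real, and at least three lie within $C/l$ of $t_0$. So the ratio of squares in the integrand is $O((1+\xi^2)^{-3})$. By dominated convergence,
$$I(b)=\cos^2\psi\int_{\mathbb R}\frac{\iota\xi\,d\xi}{\cosh^2(\xi+\iota\psi)}+o(1)=2\psi\cos^2\psi+o(1).$$
For large $l$ we can therefore choose $b$ with $I(b)=0$, and then $\psi=o(1)$.

**The interpolant.** Let $P$ be the Hermite interpolant of $J$ with double nodes at the zeros of $\pi_b$. Then $P/\pi_b^2$ is the sum of the principal parts of $(t-t_0)/\pi_b^2$ at the nodes to the left of $t_0$. For $t>t_0$, Cauchy's formula and $I(b)=0$ give
$$\frac{P(t)}{\pi_b(t)^2}=\frac1{2\pi}\int_{\mathbb R}\frac{\iota u\,du}{\pi_b(t_0+\iota u)^2(t-t_0-\iota u)}=\frac{-1}{2\pi(t-t_0)}\int_{\mathbb R}\frac{u^2\,du}{\pi_b(t_0+\iota u)^2(t-t_0-\iota u)} .$$
Letting $t\to\infty$ shows that $\deg P\le2l$.

Now take $t=1$ and rescale $u$ as above. We have $\pi_b(1)\asymp l^\beta$, $|\pi_b(t_0)|\asymp l^{-1/2}$ and $\int\xi^2\cosh^{-2}\xi\,d\xi>0$. Hence
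$$-P(1)\asymp\frac{\pi_b(1)^2}{l^3\,\pi_b(t_0)^2}\asymp l^{2\beta-2}.\tag{4.1}$$
The exponent is $p-4$ in case (a), and $p-3$ in case (b).

**Feasibility.** Suppose that $l_-$ nodes lie to the left of $t_0$ and $l_+$ to the right. By Rolle's theorem, $P''$ has $2l_\pm-2$ zeros strictly between the extreme nodes of each group. These $2l-2$ zeros are all the zeros of $P''$, and $\deg P=2l$.

Between the two nodes adjacent to $t_0$, the slope of $P$ passes from $1$ to $0$. So $P''<0$ on that closed interval, and $P\le J$ there. On either remaining half-line, an additional zero of $P-J$, counted with multiplicity, would produce an additional zero of $P''$. Hence $P\le J$ on all of $\mathbb R$.

We may thus write $-P=|F_0|^2$ and $t-t_0-P=|F_1|^2$, where $F_0,F_1$ are complex polynomials of degree $l$ with the same leading coefficient. Then $\deg(F_1-F_0)<l$, and
$$f-P=\big|F_0+x(F_1-F_0)\big|^2+(x-x^2)\,|F_1-F_0|^2\in Q_i .$$

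**Optimality.** Let $q$ be feasible for (2.1). Its conditional mean given $t$ is a polynomial $\bar q(t)$ of degree at most $2l$, with $\bar q\le J$ on $[-1,1]$ and $\bar q(1)=q(y^*)$. The quadrature rule gives $\int q\,d\varphi\le\int P\,d\varphi$, so $P$ is optimal.

Equality forces $\bar q$ to touch $J$ at all $l+1$ nodes. These are interior points where $J$ is smooth, so the contact is tangential and $\bar q=P$. Every optimal solution therefore takes the value $P(1)$ at $y^*$, and (4.1) concludes the proof. $\square$

## 5. Appendix

**Proof of Theorem 2.2(b).** Let $p=3$, $\omega_0\in\mathbf C$ and $\varepsilon<1/20$. Put
$$R_1:=i^{1/4},\qquad\delta:=i^{-1/5},\qquad R_0:=i^{1/6},\qquad\chi:=\chi_{R_1/i}.$$
In this proof $c_0,C_0$ denote positive *absolute* constants, and $\langle z\rangle:=(1+|z|^2)^{1/2}$. The spectrum of a function on $\mathbb R^3$ is the support of its Fourier transform. We write $\mathbb B_t$ for the closed ball of radius $t$ about $0$.

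**Step 1: passage to $\mathbb R^3$.** Near $\omega_0$ use the coordinate $\xi=i\omega'$, where $\omega'$ is the orthogonal projection of $\omega$ onto $\omega_0^\perp$. Let $\Lambda_a$ be the image of $c_i\chi^2L_a$ in this coordinate. We choose $c_i\asymp i^3$ so that
$$\sum_a\Lambda_a=\chi^2\varpi\,d\xi,\qquad\tfrac12\le\varpi\le2 .$$
These measures are supported in $\mathbb B_{2R_1}$.

We first replace $U_a$ by a band-limited function. For a spherical harmonic $Y$ of degree $l$,
$$\int_Se^{\iota t\,\omega\cdot\theta}\,Y(\theta)\,d\sigma(\theta)=4\pi^2\iota^l\,t^{-1}\mathcal J_{l+1}(t)\,Y(\omega),$$
where $\mathcal J$ is the Bessel function. Take $t=l+1$, and recall that $\mathcal J_t(t)\asymp t^{-1/3}$. This represents $U_a$ as a superposition, of moderate total mass, of waves $e^{\iota\zeta\cdot\omega}$ with $|\zeta|\le i+1$.

Multiply such a wave by a smooth cutoff equal to $1$ on $\mathbb B_{2R_1}$ and supported in $\mathbb B_{3R_1}$. The product is $e^{\iota\zeta'\cdot\xi/i}$ times a function whose derivatives of order $j$ are $O(R_1^{-j})$, because $R_1^2\le i$. Since $\delta R_1=i^{1/20}$, the Fourier transform of this second factor has negligible mass outside $\mathbb B_{\delta/2}$.

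Truncating it and taking real parts gives a real vector function $u_a$ with spectrum in $\mathbb B_{1+\delta}$. It is negligibly close to $U_a$ on $\mathbb B_{2R_1}$, and $|u_a|^2\le Ci^6$ everywhere.

Conversely, let $v$ be moderate with spectrum in $\mathbb B_{1-\delta}$. On the quadric, $|v(iz')|\le\|v\|_\infty e^{(1-\delta)i\sinh\tau}$. By (P3) with $\tau_0=\delta$, the function $v(i\omega')$ is negligibly close to $\mathcal P_{(1-\delta/2)i}$. By (P1), $\chi v$ and $\chi^2v$ are negligibly close to $\mathcal P_{i-2k}$. So Lemma 3.1(c) gives
$$\Lambda_a(|v|^2)\ge-O(i^{-\infty}),\qquad|\Lambda_a(v\cdot u_a)|\le Ci^{-1/2}\|\chi v\|_{L_2(\mathbb R^3)}+O(i^{-\infty}).\tag{5.1}$$

**Step 2: an energy density.** Fix a real even Schwartz function $\kappa$ with $\int\kappa^2=1$, whose Fourier transform is positive inside $\mathbb B_{1/2}$ and zero outside. Fix a real Schwartz function $\psi$ with $\hat\psi\,\widehat{\kappa^2}=1$ on $\mathbb B_{1/2}$. Put $m_a(z):=\Lambda_a(\kappa(\cdot-z)^2)$. For every Schwartz function $F$ with spectrum in $\mathbb B_{1/2}$,
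$$\Lambda_a(F)=\int(F*\psi)\,m_a\,dz.\tag{5.2}$$

We have $\sum_am_a\le2$. By (5.1) and the decay of $\kappa$, the negative part of $m_a$ is negligible in both $L_1$ and $L_\infty$. We discard it, which changes the formulas below only negligibly.

With $\gamma_a:=(f_a-J)(\omega_0)\ge0$, define
$$\mu:=\sum_a\gamma_am_a+E\,\mathbf 1_{\mathbb B_{2R_1}}\ge0 .$$
Proposition 3.5 and (3.3), used at radii comparable to $i^{-3/4}$, give
$$\int\mu\,dz\le CM^2.\tag{5.3}$$

**Step 3: reverse doubling.** Let $W_R(z):=R^{-1}\langle z\rangle\langle z/R\rangle^{-100}$. We claim that
$$\int_{|z|\le c_0R}\mu\le C_0\int W_R\,\mu+Ci^{-1/4}\qquad(4\le R\le R_0).\tag{5.4}$$
Put
$$\kappa_R:=\kappa(\cdot/R),\qquad\lambda:=1-2/R,\qquad\tilde u_a:=u_a(\lambda\,\cdot),\qquad D_a:=\tilde u_a-u_a .$$
Fix a smooth partition of unity on a neighborhood of $\mathbb B_1$, whose $N$ pieces are supported in balls of radius $1/10$ centred at points $\zeta_j\in\mathbb B_1$. The corresponding Fourier multipliers split $D_a$ as $\sum_{j=1}^ND_{aj}$. Consider
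$$v_j:=\kappa_R\,e^{-\iota\zeta_j\cdot\xi/R}\,(\tilde u_a-ND_{aj}).$$

If $\zeta$ lies in the spectrum of $D_{aj}$, then
$$|\zeta-\zeta_j/R|\le(1-1/R)(1+\delta)+1/(10R).$$
If $\zeta$ lies in the spectrum of $\tilde u_a$, then $|\zeta-\zeta_j/R|\le1+\delta-1/R$. The factor $\kappa_R$ enlarges spectra by at most $1/(2R)$. Since $\delta R_0\to0$, each $v_j$ has spectrum in $\mathbb B_{1-\delta}$, and so does $\kappa_R^2\tilde u_a$. Moreover,
$$\sum_j|v_j|^2=N\kappa_R^2\Big(-|\tilde u_a|^2+2\,\tilde u_a\cdot u_a+N\sum_j|D_{aj}|^2\Big).$$
By (5.3), $\|\chi\kappa_R^2\tilde u_a\|_2^2\le C(R^3+M^2)\le Ci^{1/2}$. The two parts of (5.1) now give
$$\Lambda_a(\kappa_R^2|\tilde u_a|^2)\le N\sum_j\Lambda_a(\kappa_R^2|D_{aj}|^2)+Ci^{-1/4}.\tag{5.5}$$
We sum over $a$ and estimate each side.

*The right side.* Let $u_a^*:=|u_a|^2*\langle\cdot\rangle^{-110}$. Since $u_a$ has spectrum in $\mathbb B_2$, we have $|\nabla u_a|^2\le C_0u_a^*$. Integrating along the segment from $\lambda\xi$ to $\xi$ gives
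$$|D_a(\xi)|^2\le C_0R^{-2}\langle\xi\rangle^2\langle\xi/R\rangle^{110}\,u_a^*(\xi).$$
Under translation by $z$, this majorant changes by at most a constant times a fixed power of $\langle z\rangle$. Such majorants are preserved, up to a constant, by convolution with a fixed Schwartz function. So $|D_{aj}|^2$ obeys the same bound, and consequently
$$\big|(\kappa_R^2|D_{aj}|^2)*\psi\big|\le C_0W_R\,u_a^* .$$
The function $\kappa_R^2|D_{aj}|^2$ has spectrum in $\mathbb B_{1/5+1/R}\subset\mathbb B_{1/2}$, so (5.2) applies to it.

On $\mathbb B_{2R_1}$ we have $|u_a|^2\le\gamma_a+E+CR_1/i$, and elsewhere $|u_a|^2\le Ci^6$. Also $\sum_am_a\le2$ and $W_R*\langle\cdot\rangle^{-110}\le C_0W_R$. Therefore
$$\sum_{a,j}\Lambda_a(\kappa_R^2|D_{aj}|^2)\le C_0\int W_R\,\mu+\frac{CR^3R_1}{i}+Ci^6\int_{|z|>R_1}W_R .$$
The last two terms are $O(i^{-1/4})$.

*The left side.* In the coordinate $\xi$, write
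$$f_a-q_i=\gamma_a+(f_a-f_a(0))+(J(0)-q_i),$$
and evaluate at $\lambda\xi$. We treat the three terms in turn.

Since $\int\psi=1$, we have $|\kappa_R^2*\psi-\kappa_R^2|\le C_0W_R$. By (5.2), the first term contributes at least $\int(\kappa_R^2-C_0W_R)\sum_a\gamma_am_a$.

In the second term, replace $f_a$ by a Taylor polynomial of sufficiently high fixed degree. This costs $O(1/i)$, because $\Lambda_a$ has moderate total variation. Then (5.2) bounds the contribution by $CR^4/i$ in absolute value.

The third term does not depend on $a$, so it is integrated against $\chi^2\varpi\,d\xi$. It equals $E(\lambda\xi)+O(|\xi|/i)$. As $\kappa(0)\ne0$, it contributes at least $c_0\int_{|z|\le c_0R}E-CR^4/i$.

Since $R^4/i\le i^{-1/3}$, these estimates and (5.5) prove (5.4).

**Step 4: conclusion.** We may assume that $c_0\le\frac14$ and $C_0\ge1$ in (5.4). Put $\alpha:=c_0/(12C_0)$ and
$$I:=\int\langle z\rangle^{-\alpha}\mu\,dz .$$
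Let $I'$ be the part of this integral over $\langle z\rangle>R_0^{1/2}$. By (5.3), $I'\le CM^2i^{-\alpha/12}$.

Multiply (5.4) by $R^{-1-\alpha}$ and integrate over $4\le R\le R_0$. For large $i$, a point with $\langle z\rangle\le R_0^{1/2}$ receives on the left a weight of at least
$$\int_{\langle z\rangle/c_0}^{R_0}R^{-1-\alpha}\,dR\ge\frac{c_0}{2\alpha}\langle z\rangle^{-\alpha}=6C_0\langle z\rangle^{-\alpha}.$$
On the right, $W_R(z)\le\min(\langle z\rangle/R,\,R/\langle z\rangle)$, so $\int_4^{R_0}W_R(z)R^{-1-\alpha}\,dR\le3\langle z\rangle^{-\alpha}$. Hence
$$6C_0(I-I')\le3C_0I+Ci^{-1/4},$$
and therefore $I\le CM^2i^{-\alpha/12}$. Finally, (3.4) gives
$$E(\omega_0)\le CM^{2\alpha}I+CM^6/i\le CM^6\,i^{-\alpha/12},$$
uniformly for $\omega_0\in\mathbf C$. The constant $\alpha$ does not depend on $\varepsilon$. Taking $\varepsilon=\alpha/144$ proves the theorem with $\alpha_0=\alpha/24$. $\square$

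## References

1. R. Bojanic and R. DeVore, On polynomials of best one-sided approximation, *Enseign. Math.* 12 (1966).
2. F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer, 2013.
3. K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, *Math. Program.* 190 (2021).
4. J. B. Lasserre, A "joint+marginal" approach to parametric polynomial optimization, *SIAM J. Optim.* 20 (2010); arXiv:0905.2497.
5. J. B. Lasserre and T. T. Phan, A "joint+marginal" algorithm for polynomial optimization, arXiv:1003.4915.
6. Y. Nakatsukasa and A. Townsend, Error localization of best $L_1$ polynomial approximants, *SIAM J. Numer. Anal.* 59 (2021), 314–333.
7. M. A. Pinsky, Pointwise Fourier inversion and related eigenfunction expansions, *Comm. Pure Appl. Math.* 47 (1994).
8. C. Schlosser, M. Tacchi and A. Lazarev, Convergence rates for the moment-SoS hierarchy, arXiv:2402.00436.
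9. L. Slot, Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel, *SIAM J. Optim.* 32 (2022).
10. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
11. K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.* 5 (1971).
12. R. L. Zhu, M. Oster and Y. Khoo, S-SOS: Stochastic sum-of-squares for parametric polynomial optimization, arXiv:2406.08954.
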